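# How Many Decisions Does Recalibration Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Calibration Decision Loss (CDL) of Hu and Wu is the largest *net* payoff that a decision maker can gain by recalibrating a sequence of predictions. A small net gain can conceal large gains in some rounds and large losses in others. We study the *gross* effect, the Calibration Decision Churn (CDC), obtained by taking an absolute value in each round. For a threshold decision, it counts the decisions that recalibration reverses, weighted by their stakes. Vanishing CDL or Expected Calibration Error does not imply vanishing CDC, and even reporting the true probabilities can leave CDC constant.

We give an efficient online algorithm with expected CDC $O((\log T/T)^{1/5})$ against every adversary, and prove that this rate is optimal up to a constant factor. We also determine its price. For every attainable, polynomially small churn budget $\varepsilon$, the best possible CDL is $\Theta(\sqrt{\log T/(\varepsilon T)})$.

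## 1 Introduction

A clinic receives a predicted risk for each of $T$ patients and treats those whose risk exceeds a threshold. Later, an auditor *recalibrates* the predictions, replacing each predicted value by the frequency of disease among the patients who received that value. How much difference does the audit make?

Hu and Wu (2024) answer with the increase in average payoff. Their Calibration Decision Loss (CDL) is this increase, maximized over all decision tasks with payoffs in $[0,1]$. They show that an online predictor can guarantee expected CDL $O(\log T/\sqrt T)$ on adversarial outcomes. The following examples show what an average leaves out.

**Example 1.1.** Every prediction is $0.49$, and the empirical frequency is $0.51$. The payoff is $1$ for a correct decision and $0$ otherwise, so the threshold is $1/2$. Recalibration raises the average payoff by only $0.02$. However, it reverses every decision: $51\%$ of the patients gain a full unit and $49\%$ lose one.

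**Example 1.2.** Every prediction is $0.51$, and the empirical frequency is $0.53$. For the same clinic, recalibration changes nothing. Each decision was exactly optimal for the audited frequency.

Hu and Wu motivate CDL with a situation like Example 1.2, where the prediction and the frequency fall on the same side of the threshold. But a clinic with threshold $0.52$ would again see all its decisions reversed. We ask:

> *Can one predictor put every decision maker in the situation of Example 1.2 in almost every round?*

### 1.1 The Decision Churn from Miscalibration

Let $p_t$ be the prediction in round $t$, let $\hat p_t$ be its recalibrated value, and let $\theta_t\in\{0,1\}$ be the state. Write $S(p,\theta)$ for the payoff from best responding to $p$. We compare

$$
\mathrm{CDL}=\sup_S\frac1T\sum_{t=1}^T\big(S(\hat p_t,\theta_t)-S(p_t,\theta_t)\big),
\qquad
\mathrm{CDC}=\sup_S\frac1T\sum_{t=1}^T\big|S(\hat p_t,\theta_t)-S(p_t,\theta_t)\big|.
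\tag{1}
$$

Both suprema are over all tasks with payoffs in $[0,1]$ and any number of actions. We call the second quantity the *Calibration Decision Churn*. It is the relevant one when rounds are different people, so that a gain in one round does not compensate for a loss in another. At every threshold in $[\eta,1-\eta]$, recalibration reverses at most a $\mathrm{CDC}/\eta$ fraction of the decisions.

### 1.2 Online Calibration

It is not clear that CDC can vanish at all. The usual route to online calibration first shows that a predictor who knows the true probabilities succeeds, and then applies the minimax theorem. Here the first step fails. Predicting $1/2$ on fair coin flips gives $\mathrm{CDC}\ge1/2$ unless exactly half the states are $1$. Nevertheless, vanishing churn is achievable.

**Theorem 1.3.** *The minimax expected CDC in online binary prediction is*

$$\Theta\big((\log T/T)^{1/5}\big).$$

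*The upper bound is attained with $O(T\log T)$ arithmetic operations in total.*

The net and gross effects cannot both be minimized.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1/5)$, and let $C(\log T/T)^{1/5}\le\varepsilon\le T^{-\gamma}$. Among predictors that guarantee expected CDC at most $\varepsilon$, the best guarantee on expected CDL is*

$$\Theta_\gamma\Big(\sqrt{\tfrac{\log T}{\varepsilon T}}\Big).$$

*Moreover, for every $\varepsilon\le1$, guaranteeing expected CDC at most $\varepsilon$ forces worst-case expected CDL $\Omega(1/\sqrt{\varepsilon T})$.*

Thus optimal churn costs CDL of order $(\log T/T)^{2/5}$, and any predictor with CDL $O(1/\sqrt T)$ has constant worst-case churn. At one end of its parameter range, our algorithm matches the CDL guarantee $O(\log T/\sqrt T)$ of Hu and Wu and also has churn $O(1/\log T)$.

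### 1.3 Results Overview

#### 1.3.1 Properties of CDC

For a decision threshold $\mu$, one can measure the payoff gained by recalibration or the number of decisions it reverses. One can then average over $\mu$ or take the worst $\mu$. Three of the four combinations are known metrics (Section 3), including the Expected Calibration Error (ECE) and its squared version $K_2$.

| | Average threshold | Worst threshold |
|---|---|---|
| Net payoff gained | $K_2/2$ | CDL |
| Decisions reversed | ECE | **CDC** |

The last column holds up to a factor of two, and CDC weights each reversal by its stake. Some weighting is necessary for thresholds very close to $0$ or $1$ (Remark 3.3).

#### 1.3.2 Online CDC Minimization: Technical Overview

**Miscalibrating on purpose.** Suppose the states are fair coin flips. We predict a value $q\approx1/2+\delta$ until its running frequency is at most $q$. We then retire $q$ and start again with a new value. A value used $n$ times is calibrated to within $1/n$, rather than the usual $1/\sqrt n$. The bias $\delta$ ensures that no value is used more than $O(\log T/\delta^2)$ times.

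**Spreading the errors.** About $\delta T$ values are used. Those used fewer than $1/\delta$ times account for about $\sqrt\delta\,T$ rounds, which we give up. Every other retired value is on the wrong side of only a short interval of thresholds. We position the values so that these intervals overlap little. The churn is then of order $\sqrt\delta+\log T/(\delta^2T)$, while the CDL is of order $\delta$. A potential function extends this construction to adversarial states.

**Lower bound.** An adversary can freeze any error by switching to a constant state. Hence a predictor with churn $\varepsilon$ cannot use one value much more than $\varepsilon T$ times. Two inequalities for stopped random walks then show that most predictions need a bias of at least $\sqrt{\log T/(\varepsilon T)}$, and that a bias $\delta$ causes churn $\Omega(\sqrt\delta)$. The exponent $1/5$ persists even when the decision maker and the state sequence are fixed in advance (Appendix A).

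### 1.4 Paper Organization

Section 2 fixes notation, and Section 3 reduces CDC to threshold decisions. Section 4 gives the algorithm. Section 5 proves the lower bounds and completes the proofs of both theorems. Appendix A treats a fixed decision maker.

### 1.5 Related Work

#### 1.5.1 Calibration Error Metrics

The closest work is Hu and Wu (2024). Related decision-theoretic guarantees appear in Kleinberg et al. (2023), Roth and Shi (2024), Rossellini et al. (2025), Gopalan et al. (2025) and Bairaktari et al. (2026). These concern net payoff. To our knowledge, the gross effect of recalibration has not been studied in online prediction, and no vanishing bound for it was known. We borrow the word *churn* from Milani Fard et al. (2016), who use it for disagreement between successive classifiers.

Like ECE and CDL, CDC is discontinuous in the predictions, and our algorithm relies on distinguishing nearby values. CDC also rewards misreporting. Haghtalab et al. (2024) and Qiao and Zhao (2025) study this phenomenon for other metrics.

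#### 1.5.2 Online Calibration Algorithms

Online calibration begins with Foster and Vohra (1998). The classical bounds for ECE were improved by Qiao and Valiant (2021) and Dagan et al. (2025); see arXiv:2612.20611 and arXiv:2612.31356 for more recent work. By Example 3.2, even ECE of order $1/T$ is compatible with constant churn.

We use several existing ideas. Randomizing between adjacent cells follows Foster (1999) and Foster and Hart (2021). The first part of our attribution argument is that of Hu and Wu. Qiao and Zheng (2024) use biased predictions to cancel errors on random bits. Freezing errors with a constant state is the early-stopping device of Qiao and Valiant and of Qiao and Zheng. Restarting a drifting walk at zero is familiar from the CUSUM procedure of Page (1954). The new ingredients are the placement of the prediction values, the potential that controls it, and the stopped-walk inequalities that show its optimality.

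## 2 Preliminaries

Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between uses. We assume throughout that $T$ is sufficiently large.

### 2.1 Measures of Calibration Error

A *bucket* $b$ is the set of all rounds with a given prediction $q_b$. Its size is $n_b$ and its average state is $\hat q_b$. For $t\in b$, set $\hat p_t=\hat q_b$. Then

$$\mathrm{ECE}=\frac1T\sum_bn_b|q_b-\hat q_b|,\qquad K_2=\frac1T\sum_bn_b(q_b-\hat q_b)^2.$$

### 2.2 Payoff as Proper Scoring Rules

A function $S:[0,1]\times\{0,1\}\to[0,1]$ is *proper* if, for each $x$, the expectation $\mathbb E_{\theta\sim x}S(p,\theta)$ is maximized at $p=x$. Here $\theta\sim x$ means $\Pr[\theta=1]=x$. These functions are exactly the payoffs of best-responding decision makers, and the suprema in (1) range over them.

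### 2.3 Online Binary Calibration

In each round, the predictor chooses $p_t\in[0,1]$ and the adversary simultaneously chooses $\theta_t\in\{0,1\}$. Both may randomize and use all earlier predictions and states. A predictor *guarantees* a bound if the bound holds against every adversary.

## 3 Calibration Decision Churn

Say that bucket $b$ is *reversed at* $\mu\in[0,1]$ if exactly one of $q_b,\hat q_b$ is at least $\mu$. With sums over the buckets reversed at $\mu$, define

$$
N_\mu=\sum_bn_b,\qquad F_\mu=\sum_bn_b|\hat q_b-\mu|,\qquad G_\mu=\sum_b\sum_{t\in b}|\theta_t-\mu|.
$$

These are the number of reversed decisions, their net value, and their gross value. Integration gives $\int_0^1N_\mu\,d\mu=T\cdot\mathrm{ECE}$ and $\int_0^1F_\mu\,d\mu=TK_2/2$. Also,

$$\min(\mu,1-\mu)N_\mu\le G_\mu\le N_\mu.\tag{2}$$

The next lemma uses the standard threshold decomposition of proper scoring rules (Schervish, 1989; Li et al., 2022). Its statement about CDL is due to Hu and Wu, up to normalization.

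**Lemma 3.1.** *For every sequence of predictions and states,*

$$\sup_\mu F_\mu\le T\cdot\mathrm{CDL}\le2\sup_\mu F_\mu,\qquad
\sup_\mu G_\mu\le T\cdot\mathrm{CDC}\le2\sup_\mu G_\mu.$$

*Proof.* For the lower bounds, use the proper rule that pays $\theta$ when $p\ge\mu$ and pays $\mu$ otherwise.

For the upper bounds, fix $S$ and list all values $q_b,\hat q_b$ as $z_1<\dots<z_k$. The affine function $x\mapsto\mathbb E_{\theta\sim x}[S(z_{i+1},\theta)-S(z_i,\theta)]$ is nonpositive at $z_i$ and nonnegative at $z_{i+1}$. It therefore equals $a_i(x-\mu_i)$ for some $a_i\ge0$ and $\mu_i\in[z_i,z_{i+1}]$. The slopes telescope, so $\sum_ia_i\le2$. For each bucket,

$$S(\hat q_b,\theta)-S(q_b,\theta)=\pm\sum_ia_i(\theta-\mu_i),$$

where the sum is over those $i$ for which $b$ is reversed throughout $(z_i,z_{i+1}]$. Apply the triangle inequality bucket by bucket for CDL, and round by round for CDC. Letting $\mu\to\mu_i$ within $(z_i,z_{i+1}]$ bounds the coefficient of $a_i$ by $\sup F_\mu$ and $\sup G_\mu$, respectively. ∎

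Clearly $\mathrm{CDL}\le\mathrm{CDC}\le1$, and CDC is zero exactly for calibrated predictions.

**Example 3.2.** If every prediction is $1/2$ and the frequency is not $1/2$, then $\sup_\mu G_\mu\ge T/2$. With $T$ odd and $(T+1)/2$ ones, we get $\mathrm{ECE}=1/(2T)$ and $\mathrm{CDL}\le1/T$, but $\mathrm{CDC}\ge1/2$.

**Remark 3.3.** The unweighted count cannot be small at all thresholds. Suppose a predictor guarantees $\mathbb E\sup_\mu N_\mu\le\varepsilon T$. On the all-zero sequence, it makes at most $\varepsilon T$ positive predictions in expectation, since all of them are reversed at a sufficiently small $\mu$. Now switch to ones in a uniformly random round $t>T/2$. With probability at least $1-6\varepsilon$, we have $p_t=0$ and at least $T/5$ earlier predictions equal to $0$. That bucket is then reversed at a small $\mu$. Hence $\varepsilon\ge(1-6\varepsilon)/5$, that is, $\varepsilon\ge1/11$.

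## 4 Minimizing Calibration Decision Churn

**Theorem 4.1.** *Let $m\ge8$ be even, and suppose $\delta=1/m\ge\log T/\sqrt T$. Algorithm 1 guarantees*

$$\mathbb E[\mathrm{CDC}]=O\Big(\sqrt\delta+\frac{\log T}{\delta^2T}\Big),\qquad\mathbb E[\mathrm{CDL}]=O(\delta).$$

*It uses $O(T\log T)$ arithmetic operations, counting each evaluation of an elementary function as one operation.*

Throughout this section, set

$$\alpha=3\sqrt{\log T},\qquad L=\lceil\alpha^2/\delta^2\rceil,\qquad R=\sqrt\delta\,T,\qquad\varphi(w)=\min\{w,\ m^{3/4}w^{1/4}\}.$$

### 4.1 Cells and Buckets

Cell $j\in\{1,\dots,m\}$ is the interval $I_j=[(j-1)\delta,j\delta]$, with center $c_j$. Its sign is $s_j=1$ if $j\le m/2$, and $s_j=-1$ otherwise. Each cell always has one *active* bucket. In each round, the algorithm selects a cell and predicts the value of its active bucket.

The first bucket of cell $j$ is its *plain* bucket. It has value $c_j$ and is retired after being used $L$ times. All later buckets are *excursion* buckets. For an excursion bucket $b$ of cell $j$, define its height and weight by

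$$
X_b=s_j\sum_{t\in b}(\theta_t-q_b),\qquad
w_b=\begin{cases}n_bq_b,&s_j=1,\\ n_b(1-q_b),&s_j=-1.\end{cases}
$$

The bucket is retired as soon as $n_b\ge1$ and $X_b\le0$. In particular, $X_b\ge-1$ at all times.

Let $Z_j$ be the sum of $\varphi(w_b)$ over the retired excursion buckets of cell $j$. When a bucket of cell $j$ is retired, we update $Z_j$ and give its successor the value

$$q=c_j+s_j\delta\Big(\tfrac32+\operatorname{frac}(Z_j/R)+\eta\Big).\tag{3}$$

Here $\operatorname{frac}$ is the fractional part, and $\eta\in[0,1/T]$ keeps the values distinct. Specifically, after round $t$ we choose $\eta$ so that $2Tq/\delta$ has fractional part $t/(T+1)$. Thus our buckets are exactly the buckets of Section 2.1, apart from empty ones. Every excursion value lies in $(0,1)$ and satisfies

$$s_j(q-c_j)\ge\tfrac32\delta,\qquad\delta\le s_j(q-x)\le4\delta\quad\text{for all }x\in I_j.\tag{4}$$

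### 4.2 Attributing Churn to Buckets

At the end of the game, let $Z=\sum_jZ_j$, and let $Y=\sum_bX_b^-$, with the sum over excursion buckets. Let $\mathcal E$ be the event that every bucket $b$ of every cell $j$ satisfies

$$\Big|\sum_{t\in b}(\theta_t-c_j)\Big|\le\alpha\sqrt{n_b}+\frac{\delta n_b}2.\tag{5}$$

**Lemma 4.2.** *However the cells are selected, on $\mathcal E$ we have*

$$\sum_bX_b^+\le\frac{\delta T}4,\qquad\sup_\mu F_\mu\le Y+O(\delta T),\qquad\sup_\mu G_\mu=O\big((1+Z/R)(L+R)\big).$$

*Proof.* By (4) and (5), an excursion bucket satisfies

$$-1\le X_b\le\alpha\sqrt{n_b}-\delta n_b.$$

Hence $n_b\le4L$ and $X_b\le\alpha^2/(4\delta)\le\delta L/4$. Only active buckets have positive height, and at most $T/L$ cells have retired their plain bucket. This proves the first claim. Now fix $\mu$.

*Plain buckets and active excursion buckets.* Each of these satisfies $n_b\le4L$ and $n_b|\hat q_b-q_b|\le\alpha\sqrt{n_b}+\delta n_b/2$. If it is reversed at $\mu$, and $r=|q_b-\mu|$, then

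$$0\le n_b|\hat q_b-\mu|\le\alpha\sqrt{n_b}-n_b(r-\delta/2).$$

For $r\ge\delta$, this gives $n_b\le4\alpha^2/r^2$ and $n_b|\hat q_b-\mu|\le\alpha^2/(2r)$. For $r<\delta$, it gives $n_b|\hat q_b-\mu|=O(\alpha^2/\delta)$. For each integer $k\ge0$, only $O(1)$ of these buckets have $r\in[k\delta,(k+1)\delta)$. Summing over $k$, they contribute $O(L)$ to $G_\mu$ and $O(\alpha^2\log m/\delta)=O(\delta T)$ to $F_\mu$.

*Retired excursion buckets.* Each of these satisfies $n_b|\hat q_b-q_b|=X_b^-\le1$. Together they contribute at most $Y$ to $F_\mu$.

Suppose such a bucket is reversed at $\mu$. Then $|q_b-\mu|\le1/n_b\le1/w_b$. If $s_j=1$, we have $\hat q_b<\mu\le q_b$, so

$$\sum_{t\in b}|\theta_t-\mu|\le n_b\hat q_b+n_b\mu\le2w_b.$$

Exchanging the two states gives the same bound when $s_j=-1$. Therefore the buckets with $w_b\le m$ contribute at most $2Z$ to $G_\mu$.

The remaining reversed buckets have $|q_b-\mu|<\delta$, so they belong to $O(1)$ cells. Define the *lap* of a bucket to be the value of $\lfloor Z_j/R\rfloor$ at its creation. Each cell has at most $1+Z/R$ laps.

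Fix a cell, a lap, and $W=2^im$ with $i\ge0$. Consider the reversed buckets in this lap with $w_b\in[W,2W)$. If the perturbation $\eta$ is removed from (3), their values lie within $2/W$ of $\mu$. Any two of these values differ by at least $\delta\varphi(W)/R=2^{i/4}/R$, because retiring the earlier bucket increased $Z_j$ by at least $\varphi(W)$. Their total weight is thus at most

$$2W\Big(1+\frac{4R}{2^{i/4}W}\Big)=2W+8R\,2^{-i/4}.$$

Summing over $W\le4L$ gives $O(L+R)$ per lap, as required. ∎

### 4.3 Efficient CDC Minimization Algorithm

It remains to select cells so that $\mathcal E$ is likely and $Y,Z$ are small. Let $\Lambda=\{\pm2^i:i\in\mathbb Z,\ 1/T\le2^i\le T\}$. For a bucket $b$ of cell $j$, define

$$
M_{b,\lambda}=\exp\Big(\lambda\sum_{t\in b}(\theta_t-c_j)-\frac{|\lambda|\delta n_b}2-\frac{\lambda^2n_b}8\Big),\qquad
A_b=\frac1{T^2}\sum_{\lambda\in\Lambda}(M_{b,\lambda}-1).
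$$

Put $H_i=2^i\sqrt m$. For an excursion bucket, define

$$
B_b=\sum_{i=0}^{\lceil\log_2T\rceil}2^{i/2}m\Big(1-\exp\Big(-\frac{X_b}{H_i}-\frac{w_b}{12H_i^2}\Big)\Big)-8\sqrt m\,X_b.
$$

For a plain bucket, set $B_b=0$. The potential is $\Phi=\sum_b(A_b+B_b)$, summed over active and retired buckets. Empty buckets contribute zero.

Let $g_j(x)$ be the expected change in $\Phi$ if the next round uses cell $j$ and $\theta\sim x$. This is an affine function of $x$, and we denote its slope by $\sigma_j$.

> **Algorithm 1.** In each round:
>
> 1. If $\sigma_1\le0$, select cell $1$. Otherwise, if $\sigma_m\ge0$, select cell $m$.
> 2. If neither case applies, use binary search to find $j$ with $\sigma_j>0\ge\sigma_{j+1}$. Select $j$ or $j+1$ at random so that the expected slope is zero.
> 3. Predict the value of the selected cell's active bucket.
> 4. Observe the state and update that cell as in Section 4.1.

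**Lemma 4.3.** *Against every adversary, the final potential satisfies $\mathbb E\Phi\le32R$.*

*Proof.* We first show that $g_j(x)\le32\sqrt\delta$ for $x\in I_j$. Since $|x-c_j|\le\delta/2$, Hoeffding's lemma shows that $A_b$ does not increase in expectation.

For $B_b$, assume by symmetry that $s_j=1$, so $x\le1/2$. Let $H\ge1$. The inequality $e^y\ge1+y+y^2/3$ for $|y|\le1$ gives

$$
\log\mathbb E_{\theta\sim x}e^{-(\theta-q_b)/H}\ge\frac{q_b-x}H+\log\Big(1+\frac x{6H^2}\Big)\ge\frac{q_b}{12H^2}.
$$

The weight increases by $q_b$, so each exponential in $B_b$ does not decrease in expectation. By (4), the last term of $B_b$ increases in expectation by at most $8\sqrt m\cdot4\delta=32\sqrt\delta$. This proves the bound on $g_j$.

If step 1 selects cell $1$, then $g_1(1)\le g_1(0)\le32\sqrt\delta$. Cell $m$ is symmetric. In step 2, the mixture of $g_j$ and $g_{j+1}$ is constant. Evaluating it at $j\delta\in I_j\cap I_{j+1}$ bounds it by $32\sqrt\delta$. Thus, for either state, the expected increase in each round is at most $32\sqrt\delta$. ∎

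**Lemma 4.4.** *Algorithm 1 guarantees $\mathbb EZ=O(R)$, $\mathbb EY=O(\delta T)$ and $\Pr[\mathcal E^c]=O(T^{-2})$.*

*Proof.* Suppose bucket $b$ violates (5). Choose $\lambda\in\Lambda$ with the sign of the sum in (5) and with $4\sqrt{\log T/n_b}\le|\lambda|\le8\sqrt{\log T/n_b}$. Then

$$\log M_{b,\lambda}\ge|\lambda|\big(\alpha\sqrt{n_b}-|\lambda|n_b/8\big)\ge8\log T.$$

There are at most $T$ nonempty buckets and $|\Lambda|\le T$. Hence $\sum_bA_b\ge T^3\mathbf 1_{\mathcal E^c}-1$.

For $0\le w\le T$, we have

$$\sum_i2^{i/2}m\big(1-e^{-w/(12H_i^2)}\big)\ge c\varphi(w).$$

Indeed, use the term $i=0$ if $w\le m$, and otherwise the term with $H_i^2\le w<4H_i^2$. Since $X_b\ge-1$, we also have $e^{-X_b/H_i}\le1+2X_b^-/H_i$. Finally, $\sum_i2\cdot2^{i/2}m/H_i\le7\sqrt m$. Together these give

$$B_b\ge c\varphi(w_b)+\sqrt m\,X_b^--8\sqrt m\,X_b^+.$$

The quantity $8\sqrt m\sum_bX_b^+$ is at most $2R$ on $\mathcal E$ by Lemma 4.2, and it is always at most $T^3/2$. Therefore

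$$\Phi\ge cZ+\sqrt m\,Y+\tfrac12T^3\mathbf 1_{\mathcal E^c}-2R-1.$$

Take expectations and apply Lemma 4.3. ∎

*Proof of Theorem 4.1.* On $\mathcal E$, apply Lemmas 3.1 and 4.2. Off $\mathcal E$, both errors are at most $1$. Lemma 4.4 then gives $\mathbb E[\mathrm{CDC}]=O((L+R)/T)$ and $\mathbb E[\mathrm{CDL}]=O(\delta)$. Each round requires at most one binary search and the recomputation of one slope, each taking $O(\log T)$ operations. ∎

## 5 Lower Bounds and the Trade-off with CDL

**Theorem 5.1.** *Suppose a predictor guarantees $\mathbb E[\mathrm{CDC}]\le\varepsilon\le1$ and $\mathbb E[\mathrm{CDL}]\le\kappa$. Then:*

1. *$\varepsilon\ge c(\log T/T)^{1/5}$.*
2. *If $\varepsilon\le T^{-\gamma}$ for some $\gamma\in(0,1/5)$, and $T$ is large in terms of $\gamma$, then $\kappa\ge c\gamma\sqrt{\log T/(\varepsilon T)}$.*
3. *In all cases, $\kappa\ge c/\sqrt{\varepsilon T}$.*

### 5.1 Two Inequalities for Stopped Random Walks

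Let $(V_k)$ be a simple symmetric random walk started at $0$, and let $n\ge1$ be a bounded stopping time. Both lemmas limit how well stopping can steer the average $V_n/n$ into a given interval.

**Lemma 5.2.** *For $0<\nu\le1$,*

$$\mathbb En\le(1+1/\nu)\,\mathbb E[n;V_n<\nu n],\qquad
\mathbb En\le\frac C{\sqrt\nu}\,\mathbb E\big[n;V_n/n\notin[\nu,2\nu]\big].$$

*Proof.* The first inequality follows from

$$0=\mathbb EV_n\ge\nu\,\mathbb E[n;V_n\ge\nu n]-\mathbb E[n;V_n<\nu n].$$

It implies the second when $\nu>1/128$. Otherwise, let $a=\lfloor(8\nu)^{-1/2}\rfloor\ge4$, and define

$$\mathcal G=\{V_n/n\in[\nu,2\nu]\},\qquad K=\mathbb E[n;\mathcal G^c],\qquad\rho=\Pr[n>a^2].$$

On $\mathcal G$, the value $V_n$ is a positive integer, so $n\ge1/(2\nu)>2a^2$.

*Step 1: $a^2\rho\le CK$.* We have $\mathbb EV_{\min(n,a^2)}^2=\mathbb E\min(n,a^2)\le K+a^2\rho$. Hence

$$\Pr[n>a^2,\ |V_{a^2}|\le2a]\ge\frac{3\rho}4-\frac K{4a^2}.$$

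Independently of this event, $V_{2a^2}-V_{a^2}$ lies in $[-4a,-3a]$ with probability at least an absolute constant $c_0>0$. So the event $\mathcal H=\{n>a^2,\ V_{2a^2}\in[-6a,-a]\}$ has probability at least $c_0(3\rho/4-K/(4a^2))$.

Condition on a history of length $2a^2$ in $\mathcal H$, and write $\mathbb E'$ for the conditional expectation. We claim that $\mathbb E'[n;\mathcal G^c]\ge a^2/6$. This is immediate if $n\le2a^2$. Otherwise, let

$$J=\sup_{k\ge0}\big(V_{2a^2}-V_{2a^2+k}-k/a\big).$$

The exponential of $2/a$ times the expression in parentheses is a nonnegative supermartingale. The maximal inequality gives $\Pr[J\ge y]\le e^{-2y/a}$, so $\mathbb E'J\le a/2$. Also,

$$-V_n\le J+6a+(n-2a^2)/a\le J+3n/a.$$

Optional stopping now yields

$$a\le\mathbb E'[-V_n]\le\mathbb E'[-V_n;V_n<0]\le\frac a2+\frac3a\,\mathbb E'[n;V_n<0],$$

which proves the claim. Thus $K\ge(a^2/6)\Pr[\mathcal H]$, and rearranging completes Step 1.

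*Step 2.* The process

$$u_k=V_k+a\big(e^{-V_k/a}\cosh(1/a)^{-k}-1\big)$$

is a martingale with mean zero. Clearly $u_k\ge V_k-a$. The bounds $e^y\ge1+y$ and $\log\cosh(1/a)\le1/(2a^2)$ also give $u_k\ge-k/(2a)$. Using the first bound on $\mathcal G$ and the second off $\mathcal G$, we obtain

$$\nu\,\mathbb E[n;\mathcal G]\le\mathbb E[V_n;\mathcal G]\le a\rho+\frac K{2a}\le\frac{CK}a.$$

Since $1/(a\nu)=O(\nu^{-1/2})$, the lemma follows. ∎

**Lemma 5.3.** *Suppose $n\le\ell\le T$ and $0<\nu\le1/8$. With $z=\nu\sqrt{\ell\log T}$,*

$$\mathbb En\le Ce^{60z}\log T\,\Big(\mathbb E\big[n;V_n/n\notin[0,\nu]\big]+T^{-2}\Big).$$

*Proof.* Let $\lambda=8\nu\le1$ and $\psi=\log\cosh\lambda\ge\lambda^2/4$. The process $u_k=1+\lambda V_k-e^{\lambda V_k-\psi k}$ is a martingale with mean zero. If $0\le V_k\le\nu k$ and $k\le\ell$, then

$$u_k\ge1-e^{-\lambda^2k/8}\ge\frac{\lambda^2k}{8+\lambda^2\ell}.$$

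Let $h=12\log T$, and let $n'$ be the minimum of $n$ and the first $k$ with $V_k^2>hk$. Hoeffding's inequality and a union bound give $\Pr[n'\ne n]\le2T^{-5}$. Moreover, $|V_{n'}|\le2\sqrt{hn'}$. Since $1+y-e^y\ge-y^2e^{|y|}/2$, we always have

$$u_{n'}\ge-2\lambda^2hn'e^{2\lambda\sqrt{h\ell}}.$$

Let $\mathcal G=\{V_{n'}/n'\in[0,\nu]\}$. The identity $\mathbb Eu_{n'}=0$ implies

$$\mathbb E[n';\mathcal G]\le2h(8+\lambda^2\ell)e^{2\lambda\sqrt{h\ell}}\,\mathbb E[n';\mathcal G^c].$$

The coefficient is at most $Ce^{60z}\log T$, because $\lambda^2\ell\le64z^2$ and $2\lambda\sqrt{h\ell}\le56z$. Replacing $n'$ by $n$ throughout changes each expectation by at most $2T^{-4}$. ∎

### 5.2 Random Bits with Early Stopping

Run the predictor on fair coin flips until a stopping time $\tau\le T$. For each bucket formed by these rounds, put

$$d_b=2q_b-1,\qquad V_b=\sum_{t\in b}(2\theta_t-1).$$

We refer to the threshold $\mu=(1+\nu)/2$ as *level* $\nu$. A bucket is reversed at level $\nu$ when exactly one of $d_b$ and $V_b/n_b$ is at least $\nu$. Write $N(\nu,\tau)$ and $F(\nu,\tau)$ for $N_\mu$ and $F_\mu$ computed on the first $\tau$ rounds.

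**Lemma 5.4.** *Under the hypotheses of Theorem 5.1, every stopping time $\tau\le T$ satisfies*

$$\mathbb E\sup_{|\nu|\le1/2}N(\nu,\tau)\le8\varepsilon T,\qquad\mathbb E\sup_\nu F(\nu,\tau)\le2\kappa T.$$

*Proof.* After round $\tau$, let the adversary draw one fair bit and repeat it until the end. Appending ones keeps a bucket with $q_b<\mu\le\hat q_b$ reversed, and decreases neither $n_b$ nor $n_b|\hat q_b-\mu|$. Appending zeros does the same for a bucket with $\hat q_b<\mu\le q_b$.

So, given the first $\tau$ rounds, each $N_\mu$ and $F_\mu$ retains at least half its value in expectation. Apply Lemma 3.1, together with $G_\mu\ge N_\mu/4$ for $\mu\in[1/4,3/4]$ from (2). ∎

Each bucket is a stopped random walk. To see this, condition on the history up to its first prediction, and draw its states from a separate sequence of fair bits. Given all other randomness, $n_b$ is a stopping time for that sequence, because a round is assigned to the bucket before its state is drawn. We may therefore apply Section 5.1 to each bucket, and sum over the possible rounds in which it is first used.

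Given $\nu\in(0,1/8]$, call a bucket *central* if $d_b\in[-\nu,\nu)$ and *outer* otherwise. Let $T_{\rm cen}$ and $T_{\rm out}$ be the expected total sizes of the two kinds. Put $r=\sup_{|\nu'|\le1/2}\mathbb EN(\nu',\tau)$.

**Lemma 5.5.** *For every predictor and every stopping time $\tau\le T$,*

$$T_{\rm out}\le\frac{Cr}{\sqrt\nu},\qquad T_{\rm out}\le\frac2\nu\,\mathbb E\big[F(\nu,\tau)+F(-\nu,\tau)\big].$$

*Proof.* Let $\nu_i=2^i\nu$, and choose $k$ with $\nu_k\in(1/4,1/2]$. For $0\le i<k$, a bucket with $d_b\in[\nu_i,2\nu_i)$ and $V_b/n_b\notin[\nu_i,2\nu_i]$ is reversed at level $\nu_i$ or $2\nu_i$. By Lemma 5.2, the buckets with $d_b\in[\nu_i,2\nu_i)$ have expected total size at most $Cr/\sqrt{\nu_i}$. The first inequality of that lemma bounds the expected total size of the buckets with $d_b\ge\nu_k$ by $5r$. The same arguments apply to $[-2\nu_i,-\nu_i)$ and $[-1,-\nu_k)$ with the walk negated. Summing proves the first claim.

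A bucket with $d_b\ge\nu$ contributes $(\nu n_b-V_b)^+/2$ to $F(\nu,\tau)$. One with $d_b<-\nu$ contributes $(\nu n_b+V_b)^+/2$ to $F(-\nu,\tau)$. Drop the positive parts and use optional stopping to obtain the second claim. ∎

Call a central bucket *stray* if $d_b\ge0$ and $V_b/n_b\notin[0,\nu]$, or if $d_b<0$ and $V_b/n_b\notin[-\nu,0]$. A stray bucket is reversed at one of the levels $-\nu,0,\nu$. Hence

$$\mathbb E\sum_{b\text{ stray}}n_b\le3r.\tag{6}$$

### 5.3 Proofs of the Main Theorems

*Proof of Theorem 5.1.* We assume $\varepsilon\ge T^{-1/2}$. This loses nothing: a smaller guarantee would imply the guarantee $T^{-1/2}$, which part 1 rules out.

Let $\ell=\lceil16\varepsilon T\rceil+1$. Let $\tau$ be the first round after which some bucket has

$$|d_b|\le1/4,\qquad n_b\ge\ell-1,\qquad\hat q_b\ne q_b,$$

and let $\tau=T$ if there is no such round. Such a bucket is reversed at some level in $[-1/2,1/2]$. Lemma 5.4 gives $\Pr[\tau<T]\le1/2$. Thus, for every choice of $\nu$,

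$$T_{\rm cen}+T_{\rm out}=\mathbb E\tau\ge T/2.$$

A bucket with $q_b\in(0,1)$ cannot be exactly calibrated at two consecutive sizes. So every central bucket has $n_b\le\ell$ at time $\tau$.

*Parts 1 and 2.* Suppose $\varepsilon\le T^{-\gamma}$, and take

$$\nu=\frac\gamma{200}\sqrt{\frac{\log T}\ell}.$$

In Lemma 5.3 we have $e^{60z}=T^{0.3\gamma}$. By (6) and $r\le8\varepsilon T$,

$$T_{\rm cen}\le CT^{0.3\gamma}\log T\,(24\varepsilon T+1)\le T/4.$$

Hence $T_{\rm out}\ge T/4$. Lemmas 5.4 and 5.5 now give

$$\varepsilon\ge c\sqrt\nu,\qquad\kappa\ge\nu/32.$$

Since $\ell=\Theta(\varepsilon T)$, the second inequality is part 2. With $\gamma=1/6$, the first gives $\varepsilon^5\ge c\log T/T$. This proves part 1 when $\varepsilon\le T^{-1/6}$, and part 1 is immediate otherwise.

*Part 3.* We may assume $\kappa\le1/256$. Take $\nu=1/8$. Lemmas 5.4 and 5.5 give $T_{\rm out}\le64\kappa T\le T/4$, so $T_{\rm cen}\ge T/4$.

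For a stopping time $n\le\ell$, the Burkholder–Davis–Gundy inequality gives $\mathbb EV_n^4\le C\,\mathbb En^2\le C\ell\,\mathbb En$. Hölder's inequality gives $\mathbb En=\mathbb EV_n^2\le(\mathbb E|V_n|)^{2/3}(\mathbb EV_n^4)^{1/3}$. Therefore

$$\mathbb EV_n^+=\mathbb EV_n^-\ge c\,\mathbb En/\sqrt\ell.$$

A bucket contributes $V_b^-/2$ to $F(0,\tau)$ if $d_b\ge0$, and $V_b^+/2$ otherwise. Summing over central buckets yields $2\kappa T\ge cT/\sqrt\ell$. ∎

*Proof of Theorems 1.3 and 1.4.* The lower bounds are Theorem 5.1, where one may always take $\kappa=1$ in part 1. For the upper bound in Theorem 1.3, apply Theorem 4.1 with $\delta=\Theta((\log T/T)^{2/5})$.

For Theorem 1.4, choose $\delta$ within a factor of two of $C_1\sqrt{\log T/(\varepsilon T)}$. A large absolute constant $C_1$ makes the second term of the churn bound at most $\varepsilon/2$. If $\varepsilon\ge C(\log T/T)^{1/5}$, then $\sqrt\delta\le\sqrt{2C_1}\,C^{-5/4}\varepsilon$. A large $C$ therefore makes the first term at most $\varepsilon/2$ as well. The expected CDL is $O(\delta)$. ∎

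The same choice of $\delta$ works up to $\varepsilon=1/\log T$. For budgets in this range that are not polynomially small, our bounds on CDL leave a gap of at most $O(\sqrt{\log T})$.

## Appendix A. Lower Bound for a Fixed Decision Maker

CDC chooses the worst decision task in hindsight, and the adversary of Section 5 reacts to the predictions. Neither feature is responsible for the exponent $1/5$.

**Theorem A.1.** *For every predictor, there are a fixed state sequence and a fixed threshold $\mu\in[1/4,3/4]$ such that $\mathbb EN_\mu\ge cT^{4/5}/\log T$.*

*Proof.* Suppose $\mathbb EN_\mu\le\varepsilon T$ for all such sequences and thresholds. It suffices to consider $T^{-1/2}\le\varepsilon\le T^{-1/5}$. At a deterministic time $t$, the adversary in the proof of Lemma 5.4 is a mixture of fixed sequences. Hence, on fair coin flips,

$$\mathbb EN(\nu',t)\le2\varepsilon T\qquad\text{for all }t\le T\text{ and }|\nu'|\le1/2.\tag{7}$$

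Take $\tau=T$, and set

$$k=\lceil\varepsilon T\log^4T\rceil,\qquad\ell=2k,\qquad\nu=\frac1{\sqrt{\ell\log T}},\qquad y=\frac{\sqrt k}{\log^2T}.$$

Call round $t$ *late* if its bucket is central and has size greater than $k$ after round $t$. Let $U$ be the number of late rounds. We first show that $\mathbb EU=O(T/\log^2T)$.

Suppose $t$ is late and its bucket satisfies $|V_b-d_bn_b|\ge y$ after round $t$. The bucket is then reversed on an interval of levels adjacent to $d_b$, of length $y/n_b\le\nu$. So $\int_{-2\nu}^{2\nu}N(\nu',t)\,d\nu'\ge y$. By (7) and Markov's inequality, this has probability at most $8\nu\varepsilon T/y=O(1/\log^2T)$.

For the other late rounds, split each central bucket into consecutive blocks of $k$ rounds. Condition on the history at the end of a complete block. After $i$ further steps, the bucket's walk lies in any prescribed interval of length $2y\ge2$ with probability $O(y/\sqrt i)$. Thus the next block contains, in expectation, $O(y\sqrt k)$ rounds with $|V_b-d_bn_b|<y$. There are at most $T/k$ complete blocks. These rounds therefore number $O(Ty/\sqrt k)=O(T/\log^2T)$ in expectation, which proves the bound on $\mathbb EU$.

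Now apply Lemma 5.3, with $z=1$, to the stopping times $\min(n_b,\ell)$. Stray buckets with $n_b<\ell$ are covered by (6). Each central bucket with $n_b\ge\ell$ has at least $\ell/2$ late rounds, and all its rounds beyond the first $\ell$ are late. Hence

$$T_{\rm cen}\le C\log T\,(6\varepsilon T+2\,\mathbb EU+1)+\mathbb EU=O(T/\log T).$$

Lemma 5.5 then gives

$$T/2\le T_{\rm out}\le C\varepsilon T/\sqrt\nu\le C\varepsilon T\,(\varepsilon T\log^5T)^{1/4}.$$

Thus $\varepsilon\ge cT^{-1/5}/\log T$. ∎
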